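# On the power of an ℓ² distance built from binary trees, with applications to minimax two-sample testing in several dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Two independent samples of size $2n$ are drawn from distributions with continuous marginals on $\mathbb R^d$, where $d$ is fixed. We measure the difference between the distributions by their largest total discrepancy over $k$ disjoint boxes. We study a rank test based on a weighted ℓ² distance over a product of binary trees. It has guaranteed finite-sample level and does not depend on $k$. In dimensions two and three it detects every difference of order $k^{1/4}n^{-1/2}+k^{3/4}n^{-7/8}$, up to logarithmic factors, and no test can do better. The same rate is optimal in every dimension $d\ge2$ when the $k$ boxes capture a fixed fraction of the total variation. When the difference is a step function on $k$ boxes, the optimal rate in every dimension is $k^{1/4}n^{-1/2}+k^{2/3}n^{-5/6}$, again up to logarithmic factors. For unrestricted alternatives in dimension $d\ge4$, we prove that the test is rate optimal in this sense when $k\le n^{2/3}$.

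**Key-words:** two-sample test, binary tree, minimax separation rate, $\mathcal A_k$ distance

## 1 Introduction

Caron, Holmes and Rio (2012) proposed replacing the maximum in the Kolmogorov–Smirnov test by a weighted sum of squared discrepancies over a binary tree of pooled quantiles. They found its limit law under the null hypothesis and showed that it grows linearly under a fixed alternative. Their simulations suggest that summing helps when the difference between the distributions is spread over several regions. We ask how small such a difference can be and still be detected by a tree statistic, and whether any other test does better.

A *box* is a product of intervals, possibly unbounded. For distributions $P,Q$ on $\mathbb R^d$, set

$$\|P-Q\|_{(k)}=\sup\Big\{\sum_{i=1}^k|P(R_i)-Q(R_i)| : R_1,\dots,R_k\text{ disjoint boxes}\Big\}.$$

This is the $\mathcal A_k$ distance. For $k=1$ it is equivalent to the Kolmogorov–Smirnov distance. As $k$ grows it increases to $\|P-Q\|_1=|P-Q|(\mathbb R^d)$. It imposes no smoothness on $P$ or $Q$.

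On the line, Diakonikolas, Kane and Nikishkin (2015) proved that detecting a distance $\varepsilon$ requires a sample size of order $k^{4/5}\varepsilon^{-6/5}+k^{1/2}\varepsilon^{-2}$, and that this suffices. For $d\ge2$, the best results known to us are those of Diakonikolas, Kane and Liu (2024). Their test needs $k^{6/7}\varepsilon^{-a_d}$ observations, up to logarithms, where their bound on $a_d$ is doubly exponential in $d$. Their lower bound is $\min(k^{6/7}\varepsilon^{-8/7},k)$. They ask for the optimal dependence on $\varepsilon$.

We answer this question, up to logarithms, for $d=2$ and $d=3$. The sample size is

$$k^{6/7}\varepsilon^{-8/7}+k^{1/2}\varepsilon^{-2}.$$

The answer is the same in every dimension $d\ge2$ if $\|P-Q\|_{(k)}$ is at least a fixed fraction of $\|P-Q\|_1$. This is the situation in which the $\mathcal A_k$ distance is used to test structured families in total variation. For step-function differences, which include pairs of histograms on a common unknown partition, we lower the exponent of $k$ from $6/7$ to $4/5$ in every dimension. One test achieves all these bounds, simultaneously for all $k$. Unrestricted alternatives in dimension $d\geq4$ are settled only in part.

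Several ingredients come from earlier work.

- The tree follows Caron, Holmes and Rio (2012).
- Products of trees on a pilot sample, the covering argument of Lemma 2(b), and the diamond used in the lower bound are due to Diakonikolas, Kane and Liu (2024).
- The centred squares follow Chan et al. (2014), and our weights are a form of the flattening of Diakonikolas and Kane (2016).
- The calibration is analysed by the two-moment method, as in Kim, Balakrishnan and Wasserman (2022).

The main new step recovers the discrepancy of a box from orthants whose vertices mix the coordinates of few sample points. In dimension three, a five-term identity shows that two points suffice, with only a constant loss. A thinning argument then converts such identities into the optimal power of $\varepsilon$.

Section 2 defines the test and states the results. Section 3 compares them with earlier bounds, and Section 4 treats ties and several samples. Section 5 discusses what remains open. All proofs are in the Appendix.

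## 2 An ℓ² distance on a product of binary trees

Let $X_1,\dots,X_{2n}\sim P$ and $Y_1,\dots,Y_{2n}\sim Q$ be independent, with $n\ge2$. Except in Section 4, all distributions have continuous marginals. We test $H_0:P=Q$.

The first $n$ observations of each sample form the *pilot sample*. On each axis, build a binary tree with root $\mathbb R$. Split each node at a median of the pilot coordinates lying in its interior, until none remain. Nodes are intervals $(a,b]$, and the tree has at most

$$L=\lceil\log_2(2n+1)\rceil+1$$

levels. A *cell* is a product of $d$ nodes, one from each tree. Let $M_B$ be the number of pilot points in a box $B$.

**Definition 1** *With $V_i(B)=1_B(X_{n+i})-1_B(Y_{n+i})$ for $1\le i\le n$, let*

$$T=\sum_{\text{cells }B}\frac1{\sqrt{M_B+L}}\sum_{i\ne i'}V_i(B)V_{i'}(B).\tag{1}$$

*The tree test rejects when $T$ exceeds the $(1-\alpha)$-quantile of its conditional distribution under independent fair swaps of the pairs $(X_{n+i},Y_{n+i})$.*

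The swaps preserve the law of the data under $H_0$, so the test has level $\alpha$. It depends only on the coordinatewise ranks. Each observation lies in at most $L^d$ cells, so at most $2nL^d$ cells contribute to (1). Besides the dimension, $T$ differs from the statistic of Caron, Holmes and Rio in its weights, its centring and its use of a pilot sample.

For $j\ge1$, define

$$r_j=\frac kn\Big(\frac{\sqrt n}k\Big)^{1/(j+2)},\qquad \rho_j=k^{1/4}n^{-1/2}+r_j.\tag{2}$$

Thus $r_1=k^{2/3}n^{-5/6}$ and $r_2=k^{3/4}n^{-7/8}$. We call $P-Q$ a *$k$-step measure* if it has a constant Lebesgue density on each of at most $k$ disjoint boxes and vanishes elsewhere.

**Theorem 1** *Let $d\ge1$ and $\alpha,\beta\in(0,1)$. There are constants $C_*=C_*(d,\alpha,\beta)$ and $\gamma=\gamma(d)$ such that the tree test has power at least $1-\beta$ whenever one of the following holds for some $k\ge1$.*

*(a) $\|P-Q\|_{(k)}\ge C_*L^{d+1}\rho_j$, where $j=\lceil 2d/3\rceil$.*

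*(b) For some $\kappa\in(0,1]$, both $\|P-Q\|_{(k)}\ge\kappa\|P-Q\|_1$ and $\|P-Q\|_{(k)}\ge C_*\kappa^{-\gamma}L^{d+1}\rho_2$.*

*(c) $P-Q$ is a $k$-step measure and $\|P-Q\|_1\ge C_*L^{d+1}\rho_1$.*

Appendices A.1 to A.3 contain the proof. Note that $j=2$ in (a) when $d=2$ or $3$. The next result applies to all tests, whether or not they are based on ranks.

**Theorem 2** *Let $\alpha,\beta>0$ with $\alpha+\beta<1$. There is $c_*=c_*(\alpha,\beta)>0$ such that the following holds for all $n\geq2$, all $k\ge2$ and every level $\alpha$ test.*

*(a) If $d\ge2$, the power is less than $1-\beta$ at some pair with*
$$\|P-Q\|_{(k)}=\|P-Q\|_1\ge c_*\min(1,\rho_2).$$

*(b) If $d\ge1$, the power is less than $1-\beta$ at some pair such that $P-Q$ is a $k$-step measure and $\|P-Q\|_1\ge c_*\min(1,\rho_1)$.*

This is proved in Appendix A.4.

## 3 Comparison with earlier bounds

Solving $\rho_j\asymp\varepsilon$ for $n$ gives the sample size

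$$N_j=k^{\frac{2j+2}{2j+3}}\,\varepsilon^{-\frac{2j+4}{2j+3}}+k^{1/2}\varepsilon^{-2}.$$

Table 1 expresses the theorems in this form.

| Alternatives | Dimension | Earlier upper bound | Tree test | Lower bound |
|---|---|---|---|---|
| All | $d=2,3$ | $k^{6/7}\varepsilon^{-a_d}$ | $N_2$ | $N_2$ |
| Fixed $\kappa$ in Theorem 1(b) | $d\ge2$ | $k^{6/7}\varepsilon^{-a_d}$ | $N_2$ | $N_2$ |
| $k$-step differences | $d\ge2$ | $k^{6/7}\varepsilon^{-a_d}$ | $N_1$ | $N_1$ |
| All | $d\ge4$ | $k^{6/7}\varepsilon^{-a_d}$ | $\min(N_{\lceil2d/3\rceil},\,k^{6/7}\varepsilon^{-O_d(1)})$ | $N_2$ |

Table 1: Sample size needed to detect a distance $\varepsilon$, for $k\ge2$ and $\varepsilon$ below a small constant. Logarithmic factors and constants depending on $d$ are omitted. The earlier bound is that of Diakonikolas, Kane and Liu (2024).

The second bound in the last row follows from Theorem 1(b) with $\kappa=\varepsilon/2$. In every dimension, $N_j$ grows at most quadratically in $1/\varepsilon$. Also $r_j\le k^{1/4}n^{-1/2}$ for all $j$ when $k\le n^{2/3}$. In that range the tree test is therefore optimal, up to logarithms, in every dimension and with no restriction on the alternative.

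## 4 Extension to ties and to multiple samples

If the marginals have atoms, break ties independently at random in each coordinate. Let $H_i$ be the $i$th marginal distribution function of $(P+Q)/2$. The resulting ranks are those of the transformed observations

$$z_i\mapsto H_i(z_i-)+U_i\,\big(H_i(z_i)-H_i(z_i-)\big),$$

where the $U_i$ are independent and uniform. The transformed laws have continuous marginals. Boxes correspond to boxes, and the original observation can be recovered almost surely. Hence $\|P-Q\|_1$ is unchanged and $\|P-Q\|_{(k)}$ does not decrease. Parts (a) and (b) of Theorem 1 therefore hold for arbitrary distributions.

With $p$ samples, compare the first with each of the others at level $\alpha/(p-1)$. By the triangle inequality, Theorem 1(a) then holds for the largest pairwise distance, with a constant that also depends on $p$.

## 5 Discussion

The index $j$ in (2) counts the pilot points needed to locate a discrepancy. One point suffices for a step function. Two suffice for every signed measure in dimension at most three, and in any dimension when there is limited cancellation inside the boxes.

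We have not determined the rate for unrestricted alternatives when $d\ge4$ and $k>n^{2/3}$, beyond the bounds in Table 1. Our proof would give $\rho_2$ if Lemma 2(a) held with $j=2$ in those dimensions, and we do not know whether it does. We have not optimized the logarithmic factors or the constants, and we make no claim about performance at moderate sample sizes.

## A Proofs

### A.1 Reduction to a lower bound for the conditional mean of $T$

In Appendices A.1 to A.3, the constants $c,C$ depend only on $d,\alpha,\beta$. All distances are at most 2. By enlarging $C_*$, we may thus assume that $n$ is large and that $\rho_j\le1$, which implies $k\le n^{3/2}$. Put

$$\sigma=n(P-Q),\qquad \lambda=n(P+Q)/2,$$

so that $|\sigma|\le2\lambda$. Coordinate hyperplanes are null sets, and we ignore the boundaries of boxes.

**Lemma 1** *There is $C_0=C_0(d)$ such that each of the following statements holds with probability at least $1-1/n$.*

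*(i) Every box $B$ satisfies $c(\lambda(B)+L)\le M_B+L\le C(\lambda(B)+L)$.*

*(ii) A given Poisson process, whose intensity has continuous marginals and total mass at most $n^4$, meets every open box of intensity at least $C_0L$.*

*Proof.* Cut each axis into intervals of marginal mass at most one, using $\lambda$ in (i) and the intensity in (ii). Every box lies between two boxes of this grid whose masses differ from its own by at most $2d$. There are at most $n^C$ grid boxes. In (i), $M_B$ is a sum of independent Bernoulli variables with mean $2\lambda(B)$. Both statements follow from Chernoff's inequality and a union bound. ∎

Condition on a pilot sample satisfying (i), and define

$$\mathcal E=\sum_{\text{cells }B}\frac{\sigma(B)^2}{\sqrt{M_B+L}}.$$

Write $T=\sum_{i\ne i'}\langle\phi_i,\phi_{i'}\rangle$, where $\phi_i=\big((M_B+L)^{-1/4}V_i(B)\big)_B$. Then $\mathbb ET=(1-1/n)\mathcal E$.

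Let $v^2=n^2\,\mathbb E\langle\phi_1,\phi_2\rangle^2$. The cells fall into at most $L^d$ groups according to their levels, and the cells in each group are disjoint. By (i), the contribution of one group to $\langle\phi_1,\phi_2\rangle$ has second moment at most

$$C\sum_B\frac{(\lambda(B)/n)^2}{M_B+L}\le\frac Cn.$$

Minkowski's inequality gives $v\le CL^d\sqrt n$.

Let $m=\mathbb E\phi_1$. The operator norm of $\mathbb E(\phi_1\otimes\phi_1)$ is at most its Hilbert–Schmidt norm, which is $v/n$. Hence $\mathbb E\langle\phi_1,m\rangle^2\le\|m\|^2v/n$, and the variance formula for U-statistics gives

$$\operatorname{Var}T\le4\mathcal Ev+2v^2.$$

Under random swaps, $T$ has conditional mean zero and conditional variance $\hat v^2=2\sum_{i\ne i'}\langle\phi_i,\phi_{i'}\rangle^2$. The critical value is thus at most $\hat v/\sqrt\alpha$, and $\mathbb E\hat v^2\le2v^2$. By the inequalities of Markov and Chebyshev, the conditional power is at least $1-\beta/2$ as soon as

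$$\mathcal E\ge C_1L^d\sqrt n,\tag{3}$$

for a suitable $C_1=C_1(d,\alpha,\beta)$. It remains to prove that (3) holds with probability tending to one, uniformly over the alternatives in Theorem 1.

Call a box *aligned* if the endpoints of its sides are pilot coordinates or infinite. Each side is then a disjoint union of at most $2L$ nodes, so the box is a disjoint union of at most $(2L)^d$ cells. By Cauchy–Schwarz and (i), any family of disjoint aligned boxes $R$ with $\lambda(R)\le\mu$ satisfies

$$\sum_R\sigma(R)^2\le CL^d\sqrt{\mu+L}\;\mathcal E.\tag{4}$$

### A.2 Recovering the discrepancy of a box from few points

In this subsection, $\sigma$ is any finite signed measure on $\mathbb R^d$ such that $|\sigma|$ has continuous marginals. Let $f(q)=\sigma(\{z:z\le q\})$, with the coordinatewise order.

A finite set $S$ is a *$\theta$-net* if it meets every open box of $|\sigma|$-mass greater than $\theta$, and no two of its points share a coordinate. A point $q$ is *$j$-anchored* in $S$ if there are at most $j$ points of $S$ such that, for every $i$, one of them has $i$th coordinate $q_i$.

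**Lemma 2** *Let $S$ be a $\theta$-net and $R$ an open box with $|\sigma(R)|>\theta$. Let $A_j$ be the maximum of $|f(q)|$ over the $j$-anchored points $q\in R$. Then, with $C$ and $\gamma$ depending only on $d$:*

*(a) $|\sigma(R)|\le C(A_j+\theta)$ for $j=\lceil2d/3\rceil$;*

*(b) $|\sigma(R)|\le C\big(|\sigma|(R)/|\sigma(R)|\big)^\gamma(A_2+\theta)$.*

*Proof of (a).* Let $R'=\prod I_i$ be the smallest closed box containing $S\cap R$. Up to a null set, $R\setminus R'$ is covered by $2d$ open boxes that miss $S$. Hence $|\sigma(R)-\sigma(R')|\le2d\theta$. Moreover, $\sigma(R')$ is a signed sum of the values of $f$ at the $2^d$ corners of $R'$. It suffices to bound $|f(p)|$ at each corner $p$.

For each $i$, some point $e^i\in S\cap R'$ has $i$th coordinate $p_i$. So $p$ is $d$-anchored, which settles $d\le2$.

Now let $d=3$. For $z\in S$, put $t_i(z)=|z_i-p_i|$ if $z_i\in I_i$, and $t_i(z)=\infty$ otherwise. We claim that there are $a_i\in[0,|I_i|]$ such that, for each of the three pairs $i\neq i'$,

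$$\begin{aligned}&\text{no }z\in S\text{ has }t_i(z)<a_i\text{ and }t_{i'}(z)<a_{i'},\\&\text{some }z\in S\text{ has }t_i(z)\le a_i\text{ and }t_{i'}(z)\le a_{i'}.\end{aligned}\tag{5}$$

Such a configuration is reminiscent of the primitive sets of Scarf (1967). To construct it, define for $0\le a\le|I_1|$

$$g(a)=\min\{t_2(z):t_1(z)\le a\},\qquad h(a)=\min\{t_3(z):t_1(z)\le a\}.$$

These are nonincreasing right-continuous step functions. They are finite because of $e^1$, and they vanish at $|I_1|$ because of $e^2$ and $e^3$. Let $a_1$ be the smallest $a$ such that no point of $S$ has both $t_2<g(a)$ and $t_3<h(a)$.

If $a_1=0$, take $(a_2,a_3)=(g(0),h(0))=(t_2(e^1),t_3(e^1))$. Then (5) holds, with $e^1$ as the witness for all three pairs.

If $a_1>0$, move $(a_2,a_3)$ along the segment from $(g(a_1-),h(a_1-))$ to $(g(a_1),h(a_1))$. Everywhere on this segment, (5) holds for the pairs $(1,2)$ and $(1,3)$. The set $\{z\in S:t_2<a_2,\ t_3<a_3\}$ is nonempty at the start and empty at the end. At the first position where it is empty, (5) also holds for $(2,3)$. This proves the claim.

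Let $U_i=\{u\in I_i:|u-p_i|\le a_i\}$. A mixed second difference of $f$, in two distinct coordinates and within $U_1\times U_2\times U_3$, is the $\sigma$-measure of an open box. By (5), that box misses $S$. Every such difference is therefore at most $\theta$ in absolute value.

Let $x,y,w\in S$ be witnesses in (5) for the pairs $(2,3)$, $(1,3)$ and $(1,2)$. Start from

$$f(p)=f(p_1,x_2,x_3)+\big[f(p_1,p_2,x_3)-f(p_1,x_2,x_3)\big]+\big[f(p_1,p_2,p_3)-f(p_1,p_2,x_3)\big].$$

In the first bracket, move the first and third coordinates to $(y_1,y_3)$. In the second, move the first two coordinates to $(w_1,w_2)$. Each of these four moves costs one mixed difference. Thus, with an error of at most $4\theta$,

$$f(p)\approx f(p_1,x_2,x_3)+f(y_1,p_2,y_3)-f(y_1,x_2,y_3)+f(w_1,w_2,p_3)-f(w_1,w_2,x_3).\tag{6}$$

All five arguments lie in $R'$ and are 2-anchored. Hence $|f(p)|\le5A_2+4\theta$.

For $d>3$, divide the coordinates into $\lfloor d/3\rfloor$ triples and at most two single coordinates. The construction of (5) uses only the coordinates of one triple, and the error bound in (6) holds whatever the values of the others. Apply (6) to each triple in turn. This bounds $|f(p)|$ by $C\theta$ plus at most $5^{\lfloor d/3\rfloor}$ values of $|f|$ on $R'$. Each of these values uses two anchors per triple and one per single coordinate, so at most $\lceil2d/3\rceil$ in all. ∎

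*Proof of (b).* We use the covering argument of Diakonikolas, Kane and Liu (2024), with mass measured by $\nu=|\sigma|$. Put $N=2^{2^{d-1}}+1$ and $b=N^{-d}$.

Every box $B$ of positive mass contains $N$ boxes, each of mass $b\nu(B)$, whose projections on every axis are pairwise disjoint. To see this, start with $N$ copies of $B$ and treat the axes in turn. Sweep along the axis. As soon as a copy not yet served has accumulated a fraction $1/N$ of its mass since the last cut, make a cut and restrict that copy to the interval just swept. Each earlier interval takes at most a fraction $1/N$ from an unserved copy, so every copy is served.

The Erdős–Szekeres (1935) theorem states that a sequence of $(s-1)^2+1$ distinct numbers has a monotone subsequence of length $s$. Applying it $d-1$ times, we find three of the boxes such that one lies between the other two on every axis. If $b\nu(B)>\theta$, the two outer boxes contain points $x,y\in S$. The box $R_{x,y}\subset B$ with opposite corners $x,y$ then has mass at least $b\nu(B)$. If $B\subset R$, we also have $|\sigma(R_{x,y})|\le2^dA_2$, since the corners of $R_{x,y}$ are 2-anchored.

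Starting from $B=R$, proceed as follows. If $b\nu(B)\le\theta$, discard $B$. Otherwise remove $R_{x,y}$, split the remainder into at most $2d$ boxes, and repeat on each of them. After $t$ rounds, at most $(2d)^t$ boxes have been processed, and the remaining mass is at most $(1-b)^t\nu(R)$. Therefore

$$|\sigma(R)|\le(2d)^t\big(2^dA_2+\theta/b\big)+(1-b)^t\nu(R).$$

Take $t=\lceil b^{-1}\log(2\nu(R)/|\sigma(R)|)\rceil$. This gives (b) with $\gamma=b^{-1}\log(2d)$. ∎

### A.3 Lower bounds for the conditional mean under the alternative

We return to $\sigma=n(P-Q)$ and write $\varepsilon=\|P-Q\|_{(k)}$. Let $j$ be $\lceil2d/3\rceil$, $2$ or $1$ in cases (a), (b) or (c) of Theorem 1. Let $K\geq 1$ be a large constant in cases (a) and (c), and a large constant times $\kappa^{-\gamma}$ in case (b). In all cases the hypothesis gives

$$\varepsilon\ge cC_*KL^{d+1}\rho_j.\tag{7}$$

**Step 1: two Poisson processes.** For $i\le n$, let $Z_i$ be $X_i$ or $Y_i$ according to a fair coin. Extend $(Z_i)$ to an infinite i.i.d. sequence. Take two successive blocks of this sequence, with independent Poisson lengths of mean $n/4$. They form independent Poisson processes $\mathcal N_1,\mathcal N_2$ of intensity $\lambda/4$. With probability at least $1-e^{-cn}$, both are contained in the pilot sample.

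A *slab* is a set $\{a<z_i\le a'\}$, where $a,a'$ are consecutive among the $i$th coordinates of $\mathcal N_1$ and $\pm\infty$. By Lemma 1(ii), with probability at least $1-1/n$, every slab $D$ has $\lambda(D)\le4C_0L$. Condition on such an $\mathcal N_1$.

**Step 2: cores and thin pieces.** Choose at most $k$ disjoint boxes with $\sum|\sigma(R)|\ge n\varepsilon/2$. In case (c), choose the boxes on which the density is constant. By subdividing, we obtain at most $2k$ boxes with $\lambda(R)\le n/k$, without decreasing the sum.

Cut each box along the first axis, at the smallest and largest first coordinates of $\mathcal N_1$ lying in its first side. This removes at most two pieces, each contained in a slab. If there is no such coordinate, the whole box lies in a slab. Treat what remains in the same way along the other axes. Each box is thus divided into at most $2d$ *thin pieces*, each inside a slab, and at most one *core*, which is aligned.

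Suppose that the cores carry total discrepancy at least $n\varepsilon/4$. Then (4) and Cauchy–Schwarz give

$$\mathcal E\ge\frac{c\,n^2\varepsilon^2}{kL^d\sqrt{n/k+L}}.$$

From (2) we have $\rho_j\ge\max(k^{1/4}n^{-1/2},\,k^{1/2}n^{-3/4})$. Hence (7) implies (3) for large $C_*$.

Otherwise the thin pieces, of which there are at most $4dk$, carry at least $n\varepsilon/4$. Discard those with $|\sigma(R)|<n\varepsilon/(64dk)$. In case (b), also discard those with $|\sigma(R)|<\kappa|\sigma|(R)/16$. Each operation loses at most $n\varepsilon/16$. Among the remaining pieces, keep those whose slabs are perpendicular to one suitably chosen axis. We obtain a family $\mathcal R$ of at most $4k$ disjoint pieces, lying in a family of disjoint slabs, such that

$$\sum_{R\in\mathcal R}|\sigma(R)|\ge\frac{n\varepsilon}{8d},\qquad \frac{|\sigma(R)|}K\ge\frac1n\quad(R\in\mathcal R).\tag{8}$$

The last inequality uses (7) and $k\le n^{3/2}$.

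**Step 3: the contribution of one piece.** For a slab $D$, set $f_D(q)=\sigma(D\cap\{z\le q\})$. Let $\Gamma_D$ be the set of points that are $j$-anchored in $\mathcal N_2\cap D$. We claim that every $R\in\mathcal R$ contained in $D$ satisfies

$$\mathbb E\sum_{q\in\Gamma_D\cap R}f_D(q)^2\ge cL^{-j}\Big(\frac{|\sigma(R)|}K\Big)^{j+2}.\tag{9}$$

In cases (a) and (b), put $\theta=|\sigma(R)|/(2K)$ and $\eta=\theta/(8C_0L)$, so that $\eta\le1$. Let $S$ be a Poisson process on $D$ with intensity $\lambda/(4\eta)$. By (8), its total mass is at most $n^4$. Since $|\sigma|\le2\lambda$, Lemma 1(ii) shows that $S$ is a $\theta$-net for $\sigma|_D$ with probability at least $1/2$.

On this event, Lemma 2 and the choice of $K$ provide a point $q\in R$, $j$-anchored in $S$, with $|f_D(q)|\ge\theta$. Now keep each point of $S$ independently with probability $\eta$. The result has the law of $\mathcal N_2\cap D$, and all the anchors of $q$ survive with probability at least $\eta^j$. The left side of (9) is therefore at least $\eta^j\theta^2/2$, as required.

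In case (c), rescale $R$ to the unit cube, with coordinates $t_1,\dots,t_d$. On $R$, the function $f_D$ equals $\sigma(R)\prod t_i$ plus a sum of functions, each independent of at least one coordinate. Integrating against $\prod\operatorname{sign}(t_i-1/2)$ removes those functions and leaves $4^{-d}\sigma(R)$. The average of $f_D^2$ over $R$ is thus at least $16^{-d}\sigma(R)^2$. The intensity of $\mathcal N_2$ dominates $|\sigma|/8$, which is uniform on $R$. So the left side of (9) is at least $c|\sigma(R)|^3$.

**Step 4: summation.** For each slab $D$ containing a piece of $\mathcal R$, let $n_D$ be the number of points of $\mathcal N_2$ in $D$. Define

$$\xi_D=1\{n_D\le C_2L\}\sum_{q\in\Gamma_D}f_D(q)^2.$$

These variables are independent. We have $|\Gamma_D|\le j^dn_D^{\,j}$ and $|f_D|\le CL$, so $\xi_D\le CL^{j+2}$. The variable $n_D$ is Poisson with mean at most $C_0L$. For large $C_2$, the truncation therefore lowers each expectation by at most $n^{-2}$, and their sum by at most 1.

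Use (9), Hölder's inequality, (8) and (7), together with the identity $k(nr_j/k)^{j+2}=\sqrt n$. This gives

$$\mathbb E\sum_D\xi_D\ge cL^{-j}k\Big(\frac{n\varepsilon}{kK}\Big)^{j+2}-1\ge cC_*^{\,j+2}L^{(d+1)(j+2)-j}\sqrt n.$$

The variance of $\sum\xi_D$ is at most $CL^{j+2}$ times its mean. By Chebyshev's inequality, the sum exceeds half its mean with probability at least $1-CL^{j+2}/\sqrt n$.

Finally, in each slab with $\Gamma_D\neq\emptyset$, choose $q\in\Gamma_D$ maximizing $|f_D(q)|$. The boxes $D\cap\{z\le q\}$ are disjoint and aligned, and each has $\lambda$-mass at most $CL$. By (4),

$$\mathcal E\ge cL^{-d-1/2-j}\sum_D\xi_D\ge cC_*^{\,j+2}L^{\,d+(d-1)j+3/2}\sqrt n.$$

This implies (3) for large $C_*$ and completes the proof of Theorem 1. ∎

### A.4 Lower bounds for the separation rate

We prove part (a) of Theorem 2 with $j=2$, and part (b) with $j=1$. Appending independent uniform coordinates reduces these to $d=2$ and $d=1$, respectively. The two terms of $\rho_j$ are treated separately.

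**The term $k^{1/4}n^{-1/2}$.** We use the classical construction (Paninski, 2008). Let $P$ be uniform on the unit cube, and divide the cube into $h=\lfloor k/2\rfloor$ pairs of equal strips. On the $i$th pair, give $Q$ the densities $1+\varepsilon s_i$ and $1-\varepsilon s_i$, where the $s_i$ are independent fair signs. Then $P-Q$ is a $k$-step measure of norm $\varepsilon$. The χ² divergence of the mixture from the null satisfies

$$1+\chi^2=\mathbb E\Big(1+\frac{\varepsilon^2}h\sum_is_i\Big)^{2n}\le\exp(2n^2\varepsilon^4/h).$$

Take $\varepsilon=c\min(1,k^{1/4}n^{-1/2})$ with $c$ small. This proves the theorem when $n$ is bounded or $k\le\sqrt n$.

From now on, $n$ is large and $k\ge\sqrt n$. By decreasing $k$ if necessary, we may assume $r_j\le1$. The remaining argument follows the heavy and light blocks of Diakonikolas, Kane and Nikishkin (2015). It keeps track of the likelihood ratio in order to cover the whole range of $k$.

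**One block.** We describe a random pair $(P_0,Q_0)$ of mutually singular laws on the unit cube. Draw $r$ points from $(P_0+Q_0)/2$. Let $\Pi_r^1$ be the law of the data when each point is labelled by the component from which it came. Let $\Pi_r^0$ be the law when the labels are independent fair coins. Both laws are averaged over the random pair. Clearly $\Pi^1_r\le2^r\Pi_r^0$. For an arbitrarily small $\tau>0$, we shall arrange that

$$\|\Pi_r^1-\Pi_r^0\|_1\le\tau\qquad(r\le j+1).\tag{10}$$

For $j=1$, take an interval $[u,u+\ell]$, with $u$ uniform on $[0,1/2]$ and $\log\ell$ independent and uniform on $[-2M,-M]$. Let $P_0,Q_0$ be uniform on its two halves, in random order. The random order settles $r=1$.

For $r=2$, write the points as $u+\ell t<u+\ell t'$. Given $(t,t')$, the pair formed by the smaller point and the logarithm of the gap differs from $(u,\log\ell)$ by $o(1)$ in total variation as $M\to\infty$. The two ordered labels are independent fair coins once $t,t'$ and the random order are averaged out. Hence (10) holds for large $M$.

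For $j=2$, we first let the data consist only of the labels and the coordinatewise ranks. We use the diamond of Diakonikolas, Kane and Liu (2024). After centring and rescaling the square, a point is

$$z=\big(at,\ b(1-t)\big),$$

where $t$ is uniform on $(0,1)$ and $a,b$ are independent fair signs. Its label is $sab$, where $s$ is one fair sign for the whole block. Thus each of $P_0,Q_0$ lives on two opposite sides of the diamond, and $P_0-Q_0$ has constant sign on each of the four quadrants.

For $r\le3$, we show that the product of the labels over any nonempty set $J$ of points has conditional mean zero given the ranks. If $|J|$ is odd, change the sign of $s$. If $|J|=2$, then $J$ contains the point with the smallest $t$ or the point with the largest $t$. In the first case, change the sign $a$ of that point; in the second, change its sign $b$. This preserves all ranks and reverses the product. So (10) holds with $\tau=0$.

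**Many blocks.** Place $m=16n+k$ independent blocks along the diagonal, in the cubes $[i,i+1]^d$. Put

$$\delta=c_0(\sqrt n/k)^{1/(j+2)}=c_0nr_j/k,$$

with $c_0\le1$ small. Then $\delta\le1$ and $k\delta\le n$. Independently, each block is:

- heavy, with weight $w=1$, with probability $8n/m$;
- light, with weight $w=\delta$, with probability $k/(8m)$;
- empty otherwise.

We observe two Poisson processes. Under the null prior, both have intensity $w(P_0+Q_0)/2$ in each block. Under the alternative prior, the intensities in the light blocks are changed to $\delta P_0$ and $\delta Q_0$.

Under the null prior, a block has $r$ points with probability at least $(8n/m)e^{-2}2^r/r!$. The alternative changes the law on this event by

$$\frac k{8m}\,e^{-2\delta}\frac{(2\delta)^r}{r!}\,(\Pi_r^1-\Pi_r^0).$$

Since $\Pi^1_r\le2^r\Pi_r^0$, we have $\chi^2(\Pi^1_r,\Pi^0_r)\le2^r\|\Pi_r^1-\Pi_r^0\|_1$. By (10), the χ² divergences of the $m$ blocks sum to at most

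$$\frac{Ck^2}n\sum_r\frac{4^r\delta^{2r}}{r!}\,\|\Pi_r^1-\Pi_r^0\|_1\le\frac{Ck^2}n\big(\tau+\delta^{2j+4}\big)=C\Big(\frac{k^2\tau}n+c_0^{2j+4}\Big).$$

The blocks are independent. The two experiments are therefore arbitrarily close in total variation when $c_0$ and $\tau$ are small.

The two intensities have the same total mass. With probability tending to one, this mass lies in $[4n,10n]$, the number of light blocks lies in $[k/16,k/4]$, and each process has at least $2n$ points. Normalize the intensities to distributions $P,Q$, and keep $2n$ randomly chosen points from each process. On the event just described, the alternative satisfies

$$\|P-Q\|_{(k)}=\|P-Q\|_1\ge ck\delta/n=cc_0r_j.$$

For $j=1$ it is a $k$-step measure, which proves part (b). For $j=2$, the labelled ranks within the blocks determine the labelled ranks of the whole sample. This proves part (a) for rank tests, with a power bound strictly below $1-\beta$.

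**From rank tests to arbitrary tests.** As in Diakonikolas, Kane and Nikishkin (2015), we use Ramsey's (1930) theorem. It states that, for any finite colouring of the $s$-element subsets of $\mathbb N$, some infinite set has all its $s$-element subsets of one colour.

Let $\psi$ be any test on $\mathbb R^2$, viewed as a function of $8n$ real coordinates. For $z\in\mathbb N^{8n}$, put $\bar\psi(z)=\mathbb E\psi(z+U)$, with $U$ uniform on $(0,1)^{8n}$. Colour each $8n$-element subset of $\mathbb N$ by the values of $\bar\psi$ at all orderings of its elements, rounded to precision $\tau$. Take an infinite homogeneous set. For an even integer $M$, write its first $2mM$ elements as

$$u_1<\dots<u_{mM}<v_1<\dots<v_{mM}.$$

On samples without ties whose first coordinates are among the $u_i$ and whose second coordinates are among the $v_i$, the function $\bar\psi$ is within $\tau$ of a fixed rank test $\psi'$.

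Given any pair $(P,Q)$ constructed above, cut $[0,m]^2$ into squares of side $1/M$. Spread the mass of square $(i,i')$ uniformly over $(u_i,u_i+1)\times(v_{i'},v_{i'}+1)$. Call the resulting pair $(P',Q')$. Null pairs remain null. The quadrants of the blocks are carried into disjoint boxes on which the difference keeps its sign. Hence

$$\|P'-Q'\|_{(k)}=\|P'-Q'\|_1=\|P-Q\|_1$$

for the alternatives considered above.

Two observations fall in the same row or column of the grid with probability at most $Cn^2/M$. Consequently

$$\big|\mathbb E_{P',Q'}\psi-\mathbb E_{P,Q}\psi'\big|\le\tau+Cn^2/M,$$

uniformly over all the pairs in the construction. Taking $\tau$ small and $M$ large transfers the bound for rank tests to $\psi$. This completes the proof of Theorem 2. ∎
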